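\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hp}{\widehat{p}}
\DeclareMathOperator{\Softmax}{Softmax}
\DeclareRobustCommand{\dare}{\texttt{DARE}\xspace}
\DeclareRobustCommand{\darekv}{\texttt{DARE-KV}\xspace}
\DeclareRobustCommand{\dareo}{\texttt{DARE-O}\xspace}

\title{\dare in the Drift Metric:\\ A Short Proof of the Activation Reuse Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

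\begin{abstract}
Diffusion large language models (dLLMs) can be accelerated by keeping a token's activations for as long as its query barely moves. Frumkin et al.\ proposed two such decoders, \darekv and \dareo, and stated a bound on their cumulative error that scales with the square root of the reuse threshold $\tau$. We give a short analysis based on two observations. Both decoders evaluate the unmodified model on stale tokens, and the square root of the drift score is a metric on the token embeddings. The error of one step then follows from the triangle inequality, with no Wielandt inequality and no estimate inside the attention layer.

For \darekv we obtain the full bound, improved from the $\ell_2$ to the $\ell_\infty$ norm of the staleness vector. One further estimate expresses the constants in terms of the weights. For \dareo the stated bound is false if its constant must be independent of $\tau$, as a two-token example shows. Our argument proves a corrected bound, which implies the stated one with a constant of order $\tau^{-1/2}$. This order is optimal.
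\end{abstract}

\section{Introduction}

A diffusion large language model (dLLM) revisits a block of $B$ tokens at every denoising step, and much of that work is repeated. The \dare decoders of \citet{frumkin2026} skip part of it. When the cosine drift of a token's query is at most $\tau$, \darekv keeps the token's old key and value, and \dareo keeps its old attention output. For one layer and one head, their Theorem~1 states that the expected error $\varepsilon_T$ of either decoder after $T$ steps satisfies
\begin{equation}\label{eq:claim}
\varepsilon_T\le O\Big(\sqrt{\tau}\sum_{t=1}^T G^{T-t}\,\E\|\Delta^{t-1}\|_2\Big).
\end{equation}
Here $G$ is the Lipschitz constant of the full model and $\Delta^t$ lists the ages of the cached activations. Their proof converts query drift into Euclidean displacement through the generalized Wielandt inequality. It also traces a perturbation through the network three times: for the input, for stale keys and values, and for stale outputs.

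Our starting point is that a cached activation is the exact activation of an earlier input, and the decoder has already measured each step between that input and the present one. This raises a question: \textit{can the reuse error be bounded directly in the distance that the decoder tests?}

It can, and the resulting proof is short. Our contributions are as follows:
\begin{itemize}
\item We prove (\ref{eq:claim}) for \darekv, with $\|\Delta^{t-1}\|_\infty$ in place of $\|\Delta^{t-1}\|_2$ (Theorem~\ref{thm:main}(a)).
\item We show that (\ref{eq:claim}) fails for \dareo with any constant independent of $\tau$ (Proposition~\ref{prop:counter}). We prove a corrected bound instead, by the same argument (Theorem~\ref{thm:main}(b)).
\item We bound all constants by weight norms with one elementary estimate (Proposition~\ref{prop:constants}). The proof of Theorem~\ref{thm:main} does not depend on this estimate.
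\end{itemize}

\section{Related Work}

\paragraph{Perturbation bounds and smoothness of attention}
Summing one-step errors with geometric weights is standard for perturbed Markov chains \citep{mitrophanov2005,rudolf2018}. \citet{kim2021} note that attention is Lipschitz on bounded inputs; our appeal to a finite vocabulary is a discrete version of this observation. For explicit constants we follow \citet{edelman2022} in using the largest row norm and viewing softmax as a map from $\ell_\infty$ to $\ell_1$. In place of the generalized Wielandt inequality \citep{lin2012}, we use the elementary identity behind the inner-product case of the inequality of \citet{dunkl1964}.

\paragraph{Error analyses of caching in dLLMs}
\textbf{DARE} \citep{frumkin2026} is the closest work and contains the only earlier argument for (\ref{eq:claim}) that we know. We take from it the model, the maximal coupling, the split into propagated and new error, and the idea of summing over a run of reuses. \emph{We replace its treatment of the new error}, which is the long part of its proof.

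\textbf{Archer} \citep{he2026} writes a cached forward pass as a function of an earlier state and bounds the logit error by Lipschitz continuity. It also points out that an edit can affect positions whose own tokens are unchanged. \emph{Our setting differs}: each position has its own age, and we follow a random sampler over $T$ steps.

\textbf{REPRISE} \citep[Appendix~F]{xu2026} bounds the attention error at a fixed query by the perturbations of keys and values and the omitted attention mass. \emph{That estimate is local}: it does not involve a query threshold or accumulation over time.

\paragraph{Our approach.}
We measure staleness by the familiar chordal distance between normalized queries. The reuse test is then itself a bound on distance, and both decoders can be handled together.

\section{The Drift Metric: Our Method for Analyzing Reuse}

\subsection{Drift scores as distances}

\paragraph{The model.}
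We use the single-layer, single-head model of \citet[Appendix~E]{frumkin2026}. Vectors are rows. The normalized token embeddings form a finite set $\V\subset\R^d$ of unit vectors; Remark~\ref{rem:radius} covers other radii. The matrix $W_Q\in\R^{d\times d}$ is invertible, as is implicit in the original proof, whose constant involves its condition number. A token $\x$ attending to a context $Y\in\V^B$ yields the distribution
\[
P(\x,Y)=\Softmax\Big(\sigma\big(\mathbf{w}YW_VW_OW_U\big)W_DE^\top\Big),
\qquad
\mathbf{w}=\Softmax\Big(\frac{\x W_QW_K^\top Y^\top}{\sqrt d}\Big),
\]
over the vocabulary. Here $\sigma$ is the activation and $E$ is the output embedding matrix. On input $X$ with rows $\x_i$, the full dLLM samples position $i$ from $p_i(X):=P(\x_i,X)$. Its Lipschitz constant $G$ is the least $G\ge0$ such that
\begin{equation}\label{eq:G}
\sum_{i=1}^B\|p_i(X)-p_i(X')\|_1\le G\sum_{i=1}^B\|\x_i-\x_i'\|_2
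\qquad\text{for all }X,X'\in\V^B.
\end{equation}

\paragraph{The metric.}
Let $\mathbf{u}(\x)=\x W_Q/\|\x W_Q\|_2$ be the normalized query. The drift score between two embeddings is $s(\x,\y)=1-\langle\mathbf{u}(\x),\mathbf{u}(\y)\rangle\in[0,2]$. We set
\[
D(\x,\y):=\|\mathbf{u}(\x)-\mathbf{u}(\y)\|_2=\sqrt{2s(\x,\y)},
\qquad D(Y,Y'):=\max_j D(\y_j,\y_j').
\]
Since $W_Q$ is invertible, $\mathbf{u}$ is injective on unit vectors, so $D$ is a metric. Let $L\ge0$ be the least number such that
\begin{equation}\label{eq:L}
\|P(\x,Y)-P(\x',Y')\|_1\le L\max\{D(\x,\x'),D(Y,Y')\}
\qquad\text{on }\V\times\V^B.
\end{equation}
Both $G$ and $L$ are finite, being maxima of finitely many ratios with positive denominators. Neither depends on $\tau$ or $T$.

\subsection{KV reuse as a stale context}

Let $\hX^t$ be the decoder's input at step $t$, and put $s_j^t=s(\hx_j^t,\hx_j^{t-1})$ for $t\ge1$. Step $0$ computes everything. At step $t\ge1$, position $j$ is reused if $s_j^t\le\tau$. Its age is $\delta_j^t=\delta_j^{t-1}+1$ if it is reused and $\delta_j^t=0$ otherwise. The staleness vector is $\Delta^t=(\delta_1^t,\dots,\delta_B^t)$.

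In \darekv all queries are current, while the key and value at position $j$ are those of the token $\hx_j^{t-\delta_j^t}$. Position $i$ is therefore sampled from
\begin{equation}\label{eq:kv}
\hp_i^t=P(\hx_i^t,Y^t),\qquad\text{where } \y_j^t=\hx_j^{t-\delta_j^t}.
\end{equation}

\subsection{Output reuse as a stale forward pass}

In \dareo position $i$ keeps the attention output computed at its last refresh, when its query and all keys and values were current. It is therefore sampled from
\begin{equation}\label{eq:o}
\hp_i^t=P\big(\hx_i^{t-\delta_i^t},\hX^{t-\delta_i^t}\big).
\end{equation}

\section{Reuse error analysis in the drift metric}

We compare the decoder with a run $(X^t)$ of the full dLLM from the same start $X^0=\hX^0\in\V^B$. The two runs are maximally coupled at each position (Appendix~\ref{app:coupling}), and the error is
\[
\varepsilon_t:=\sum_{i=1}^B\E\|\x_i^t-\hx_i^t\|_2 .
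\]
An attention output depends on the whole block. For \dareo we thus need the largest drift at \emph{any} position since the oldest cached output was computed:
\[
\eta_t:=\max\{s_j^r:\ 1\le j\le B,\ \ t-\|\Delta^t\|_\infty<r\le t\},
\qquad \eta_t:=0\ \text{ if }\Delta^t=0 .
\]

\begin{theorem}\label{thm:main}
Let $\tau\ge0$ and $T\ge1$.
\begin{itemize}
\item[(a)] The error of \darekv satisfies
\[
\varepsilon_T\le\sqrt2\,BL\,\sqrt\tau\,\sum_{t=1}^TG^{T-t}\,\E\|\Delta^{t-1}\|_\infty .
\]
\item[(b)] The error of \dareo satisfies
\[
\varepsilon_T\le\sqrt2\,BL\sum_{t=1}^TG^{T-t}\,\E\big[\sqrt{\eta_{t-1}}\,\|\Delta^{t-1}\|_\infty\big].
\]
\end{itemize}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. Since $\|\cdot\|_\infty\le\|\cdot\|_2$, part (a) gives (\ref{eq:claim}) with a constant independent of $\tau$ and $T$. Since $\eta_t\le2$, part (b) gives (\ref{eq:claim}) for each $\tau>0$ with the constant $2BL/\sqrt\tau$.

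As in the original analysis, the constants can be bounded in terms of the weights, however closely the embeddings are spaced.

\begin{proposition}\label{prop:constants}
Suppose that $\sigma$ is $G_\sigma$-Lipschitz. Let $\kappa$ be the condition number of $W_Q$, and put
\[
\alpha=\|W_QW_K^\top\|_2/\sqrt d,\qquad
\beta=\|E\|_{2\to\infty}\|W_D\|_2\,G_\sigma\,\|W_VW_OW_U\|_2 .
\]
Then $L\le\kappa\beta(1+2\alpha)$ and $G\le B\beta(1+2\alpha)$.
\end{proposition}

We prove this in Appendix~\ref{app:constants}. The bound on $G$ is at most that of \citet[Lemma~2]{frumkin2026}, which uses the larger norm $\|E\|_{2\to1}$.

\section{Analysis of Output Reuse}

\paragraph{A small threshold does not force a small error}
The quantity $\eta_{t-1}$ in Theorem~\ref{thm:main}(b) cannot be replaced by $\tau$.

\begin{proposition}\label{prop:counter}
There is a model with $B=d=2$ and a two-token vocabulary on which, for every $\tau\in(0,2)$, \dareo has
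\[
\varepsilon_2>0.18
\qquad\text{and}\qquad
\sqrt\tau\sum_{t=1}^2G^{2-t}\,\E\|\Delta^{t-1}\|_2\le\sqrt{2\tau}.
\]
\end{proposition}

The example is in Appendix~\ref{app:counter}. It shows that the constant in (\ref{eq:claim}) must grow at least like $\tau^{-1/2}$ for \dareo, which matches the upper bound above. The gap in the original argument is in its Appendix~E.3.4. Terms II and III there involve the displacements of all $B$ positions, but the displacement bound applied to them holds only for positions that passed the reuse test.

\paragraph{A test that restores the bound}
The proof of part (b) does not use the rule that selects the reused positions. Suppose that outputs are reused only at steps where $\max_j s_j^t\le\tau$. Then $\eta_t\le\tau$, and this modified decoder satisfies (\ref{eq:claim}) with the constant $\sqrt2\,BL$.

\section{Conclusion}
In the single-layer model, activation reuse amounts to running the model on stale tokens, and the drift scores bound the distance to those tokens. This proves the cumulative error bound for \darekv. For \dareo it proves a corrected bound that accounts for drift across the whole block. These statements concern the theoretical model and do not address the reported experiments.

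\section{LLM Usage}
This paper, including its proofs, was written by a large language model.

\appendix

\section{Theoretical Analysis}

\subsection{The Reference Sequence}\label{app:coupling}

Condition on both runs up to time $t$. Independently for each position $i$, draw the two next tokens from a maximal coupling of $p=p_i(X^t)$ and $\hp=\hp_i^t$. This is a joint law with marginals $p$ and $\hp$ that gives each pair $(v,v)$ the mass $\min\{p(v),\hp(v)\}$. The two tokens thus differ with probability
\[
1-\sum_v\min\{p(v),\hp(v)\}=\tfrac12\|p-\hp\|_1 .
\]
Their embeddings are $\x_i^{t+1}$ and $\hx_i^{t+1}$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Error decomposition.}
Two unit vectors are at distance at most $2$. The coupling, the triangle inequality and (\ref{eq:G}) therefore give
\begin{equation}\label{eq:rec}
\varepsilon_{t+1}\le\sum_{i=1}^B\E\|p_i(X^t)-\hp_i^t\|_1
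\le G\varepsilon_t+\sum_{i=1}^B\E\|P(\hx_i^t,\hX^t)-\hp_i^t\|_1 .
\end{equation}

\paragraph{The reuse error in each step.}
For $0\le k\le t$, the triangle inequality for $D$ gives
\begin{equation}\label{eq:path}
D(\hx_j^t,\hx_j^{t-k})\le\sum_{r=t-k+1}^t\sqrt{2s_j^r}.
\end{equation}
For \darekv, take $k=\delta_j^t$. Position $j$ was reused at every step in the sum, so each $s_j^r$ is at most $\tau$. By (\ref{eq:kv}) and (\ref{eq:L}),
\[
\|P(\hx_i^t,\hX^t)-\hp_i^t\|_1\le L\,D(\hX^t,Y^t)\le L\sqrt{2\tau}\,\|\Delta^t\|_\infty .
\]
For \dareo, take $k=\delta_i^t$ in (\ref{eq:path}) for every $j$. Each $s_j^r$ in the sum is at most $\eta_t$. By (\ref{eq:o}) and (\ref{eq:L}),
\[
\|P(\hx_i^t,\hX^t)-\hp_i^t\|_1\le L\,D(\hX^t,\hX^{t-\delta_i^t})\le L\sqrt{2\eta_t}\,\|\Delta^t\|_\infty .
\]
Substituting into (\ref{eq:rec}) and iterating from $\varepsilon_0=0$ proves (a) and (b). \qed

\begin{remark}[Normalization]\label{rem:radius}
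The original analysis uses the embedding norms $1$, $R$ and $\sqrt d$ in different places. Our convention matches the statement of its Lemma~1. For a common norm $R$, divide the embeddings by $R$ and multiply $W_Q,W_K,W_V$ by $R$. This changes neither decoder, and Theorem~\ref{thm:main} follows with $RL$ and $RG$ in place of $L$ and $G$. The same factor $R$ appears in the proof of that lemma.

One can also keep the unscaled $G$ for every $R$, with a cruder constant. Let $\gamma>0$ be the least drift between distinct embeddings, and let $p_*>0$ be the least entry of $P$ on $\V\times\V^B$. We have $\varepsilon_1=0$, so let $T\ge2$. Position $1$ repeats its previous token with probability at least $p_*$, so $\E\|\Delta^{T-1}\|_2\ge p_*$. If $\tau<\gamma$, then \darekv reuses only unchanged embeddings, so $Y^t=\hX^t$ and $\varepsilon_T=0$. In every case $\varepsilon_T\le2RB$. Hence \darekv satisfies
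\[
\varepsilon_T\le\frac{2RB}{p_*\sqrt\gamma}\,\sqrt\tau\;\E\|\Delta^{T-1}\|_2 ,
\]
which gives (\ref{eq:claim}) from its last summand alone. For \dareo with $\tau>0$, the same inequality holds with $\tau$ in place of $\gamma$.
\end{remark}

\subsection{Explicit Lipschitz Constants: Proof of Proposition~\ref{prop:constants}}\label{app:constants}

At a point where softmax has value $p$, its derivative in direction $h$ has entries $p_k(h_k-\bar h)$, where $\bar h=\sum_kp_kh_k$. By Cauchy--Schwarz, their absolute values sum to at most $(\sum_kp_kh_k^2-\bar h^2)^{1/2}\le\|h\|_\infty$. Integrating along a segment shows that softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$.

Compare $(\x,Y)$ with $(\x',Y')$, and let $\rho$ be the largest of $\|\x-\x'\|_2$ and the $\|\y_j-\y_j'\|_2$. Each attention score changes by at most $2\alpha\rho$, so $\|\mathbf{w}-\mathbf{w}'\|_1\le2\alpha\rho$. The rows of $Y$ are unit vectors and $\mathbf{w}'$ is a probability vector, so
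\[
\|\mathbf{w}Y-\mathbf{w}'Y'\|_2\le\|(\mathbf{w}-\mathbf{w}')Y\|_2+\|\mathbf{w}'(Y-Y')\|_2\le(2\alpha+1)\rho .
\]
The map from $\mathbf{w}Y$ to the logits is $\beta$-Lipschitz from $\ell_2$ to $\ell_\infty$. Therefore
\[
\|P(\x,Y)-P(\x',Y')\|_1\le\beta(1+2\alpha)\rho .
\]
Applying this to $(\x_i,X)$ and $(\x_i',X')$ and summing over $i$ bounds $G$.

To bound $L$, it remains to check that $\|\x-\y\|_2\le\kappa D(\x,\y)$ for unit vectors. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values of $W_Q$. Put $\lambda=1/\|\x W_Q\|_2$ and $\mu=1/\|\y W_Q\|_2$, both at least $1/\sigma_{\max}$. Then
\[
D(\x,\y)^2\ge\sigma_{\min}^2\|\lambda\x-\mu\y\|_2^2
=\sigma_{\min}^2\big[(\lambda-\mu)^2+\lambda\mu\|\x-\y\|_2^2\big]
\ge\|\x-\y\|_2^2/\kappa^2 ,
\]
as required. \qed

\subsection{The Output Reuse Example: Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Give the first token the embedding $\mathbf{a}=(1,-1)/\sqrt2$ and the second the embedding $-\mathbf{a}$. Take
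\[
W_K=0,\qquad W_V=\sqrt2\,I,\qquad W_Q=W_O=W_U=W_D=E=I,\qquad \sigma=\mathrm{ReLU}.
\]
Attention is uniform. In the context $(\mathbf{a},\mathbf{a})$ the logits are $(1,0)$, so the first token has probability $\theta=e/(1+e)$. In a mixed context, $(\mathbf{a},-\mathbf{a})$ or $(-\mathbf{a},\mathbf{a})$, the logits vanish and its probability is $1/2$.

Start from $X^0=\hX^0=(\mathbf{a},\mathbf{a})$. Nothing is reused at step $0$, so $X^1=\hX^1$, and this state is mixed with probability $2\theta(1-\theta)$. In that event the position still holding $\mathbf{a}$ has drift $0$ and is reused. There \dareo draws the first token with probability $\theta$, while the full model draws it with probability $1/2$. The two embeddings are at distance $2$, so
\[
\varepsilon_2\ge2\theta(1-\theta)\cdot\big(\theta-\tfrac12\big)\cdot2>0.18 .
\]
Finally, $\Delta^0=0$ and $\Delta^1\in\{0,1\}^2$, so $\sum_{t=1}^2G^{2-t}\,\E\|\Delta^{t-1}\|_2\le\sqrt2$. \qed

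\end{document}
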